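\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bL}{\overline\Lambda}

\title{\Large\bfseries Only Aligned Envelopes Compose:\\ A Rigidity Theorem for Causal Sensitivity Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bounds on an average treatment effect are often obtained by subtracting sharp bounds on two potential-outcome means. We determine which sensitivity models make this subtraction sharp for all data. We allow every closed restriction on the distribution of the latent treatment probability, convex or not. This includes the models of Tan and Rosenbaum and those based on divergences or variances. For a binary treatment and outcome, observed in two or more possibly confounded environments with a common potential-outcome law, we prove a rigidity theorem. Subtraction is always sharp if and only if each environment's model only confines the latent probability to an interval, and all the intervals are equal. Every other design fails on an open set of positive tables, and a small worst-case loss forces a design to be near one with no loss. The condition remains necessary for every bounded outcome. Consequently, the unrestricted instrumental-variable model is the only sensitivity model that permits confounding at every propensity and composes across environments. We also classify the models that compose in a single environment, which form a much larger class. An exact example shows two copies of one such model identifying a causal sign that subtraction misses.
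\end{abstract}

\section{Introduction}
An observational study compares the mean outcome under treatment with the mean outcome under control. If treatment may be confounded, neither mean is determined by the data. A sensitivity model limits the confounding and places each mean in an interval. Subtracting the intervals gives valid bounds on the average treatment effect (ATE). Those bounds are sharp only when one pattern of confounding is the worst case for both means. We say that a model \emph{composes} if this happens whatever the data are.

Composition has been examined one model at a time. Dorn and Guo proved it for Tan's model in a single study and called the result surprising \cite{dg,tan}. For Rosenbaum's model and for divergence-based models, authors have warned that the two extremes may need different confounders \cite{yadlowsky,jrz,zz}. Qi and Xiong \cite{qx} considered several environments with one law of potential outcomes. They let each environment confine the latent treatment probability to an interval, called an \emph{envelope}. For binary outcomes they showed that envelopes compose exactly when they are \emph{aligned}, meaning equal across environments.

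Alignment is demanding. Tan's envelope moves with the treatment rate, so it is aligned only when the rates agree. An analyst who wants to combine environments could therefore hope to replace envelopes by a better sensitivity model. There are infinitely many candidates. One could limit a moment, a divergence, a tail probability, or the odds ratio between two units, and one could tune the restriction separately to each environment. Does any such choice compose?

Our main result is that none does. Among all closed restrictions on the distribution of the latent treatment probability that permit some confounding, aligned envelopes are the only ones that compose across environments. Composition forces the interval form of the restriction as well as the equality of the intervals. The proof assumes no convexity, smoothness or parametric form.

The obstruction comes from combining environments. In a single environment, a model composes for all bounded outcomes exactly when it has a most informative confounder, and many models do. Section~\ref{sec:sign} shows what happens when two environments use the same such model at the same treatment rate: the data identify a positive effect, while subtraction allows a negative one.

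\section{Selection models and composition}
\subsection{Environments and scores}
Treatment $A$ is binary. The potential outcomes take values in a compact set $\Y\subset\mathbb R$ with at least two points, and $Y=Y(A)$ is observed. All $K$ environments share the law $q$ of the response type $T=(Y(0),Y(1))$. Environment $e$ has its own \emph{score} $h_e(T)=\Pr_e(A=1\mid T)$ and a fixed propensity $\pi_e=\E h_e(T)\in(0,1)$. Its observed law is
\[
 p_e(1,B)=\E[h_e(T);\,Y(1)\in B],\qquad
 p_e(0,B)=\E[1-h_e(T);\,Y(0)\in B].
\]
This is the setting of \cite{qx}. Equivalently, the environment is a $K$-valued instrumental variable (IV). We work with population laws within one covariate stratum.

\subsection{Restrictions on the score law}
Write $v\preceq w$ for convex order: $\int f\,dv\le\int f\,dw$ for all continuous convex $f$. A \emph{selection model} at propensity $\pi$ is a nonempty, weakly closed set $\W$ of laws on $[0,1]$ with mean $\pi$, such that $v\preceq w\in\W$ implies $v\in\W$. A \emph{design} assigns a selection model $\W_e$ to each environment and requires the law of $h_e(T)$ to belong to $\W_e$.

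Closure under $\preceq$ costs no generality. Suppose that $A$ is independent of $T$ given some confounder $U$, and that the law of $\Pr(A=1\mid U)$ is assumed to lie in an arbitrary closed set $\mathcal V$ of laws with mean $\pi$. The score is a conditional expectation of this probability, so its law lies below a member of $\mathcal V$. Conversely, any such score comes from a suitable $U$. Indeed, by Strassen's theorem \cite{strassen}, $v\preceq w$ if and only if there are $X\sim v$ and $H\sim w$ with $\E[H\mid X]=X$. The assumption is therefore equivalent to the selection model of all laws below members of $\mathcal V$.

The model $\{\delta_\pi\}$ is unconfoundedness, and we call it \emph{trivial}. The \emph{envelope} $[\ell,u]$ consists of all laws on $[\ell,u]$ with mean $\pi$. The envelope $[0,1]$ is the \emph{unrestricted} model.

\subsection{The composition gap}
Let $P(p)$ be the set of mean pairs $m=(m_0,m_1)=(\E Y(0),\E Y(1))$ over all causal models that obey the design and reproduce $p=(p_e)_e$. Call $p$ \emph{compatible} if $P(p)\ne\varnothing$. Let $L_i$ and $U_i$ be the infimum and supremum of $m_i$ on $P(p)$. The design \emph{composes} if, for every compatible $p$, the sharp bounds on $m_1-m_0$ are $L_1-U_0$ and $U_1-L_0$. The upper gap is
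\[
 G(p)=U_1-L_0-\sup_{m\in P(p)}(m_1-m_0)\ge0 .
\]
A trivial model in any environment identifies both means, so every design containing one composes.

\subsection{Concentration curves}
We describe a score law $w$ by its \emph{curve} $\Lambda_w(t)$, the integral over $[0,t]$ of its decreasing quantile function. This is the largest treated mass that a subpopulation of size $t$ can have. We use two standard facts \cite{blackwell,ss}.

First, the curves are exactly the concave, nondecreasing, $1$-Lipschitz functions with $\Lambda(0)=0$ and $\Lambda(1)=\pi$. Convex order is pointwise order of curves, and weak convergence is uniform convergence. Second, the Neyman--Pearson lemma states that, for $H\sim w$ and any $[0,1]$-valued $\xi$ with mean $t$,
\begin{equation}\label{eq:np}
 \pi-\Lambda_w(1-t)\le\E[H\xi]\le\Lambda_w(t).
\end{equation}
Both limits are attained by functions of $H$. The upper one is attained exactly when $\xi=1$ above some threshold of $H$ and $\xi=0$ below it.

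The \emph{upper curve} of a model is $\bL(t)=\max_{w\in\W}\Lambda_w(t)$. A member $w$ \emph{touches at} $t$ if $\Lambda_w(t)=\bL(t)$. The model is \emph{$k$-tight} if, for any $k$ points, one member touches at all of them. By compactness, a model is $k$-tight for every $k$ exactly when it has a greatest element. The distance between two designs at the same propensities is the largest Hausdorff distance between their sets of curves, in the uniform norm.

\section{Which selection models compose}
\begin{theorem}[Rigidity]\label{thm:main}
Let $\Y=\{0,1\}$ and $K\ge2$, and let every $\W_e$ be a nontrivial selection model. The following are equivalent.
\begin{enumerate}
\item[(a)] The design composes.
\item[(b)] $P(p)$ is a rectangle for every compatible $p$.
\item[(c)] There are $0\le\ell<u\le1$ such that every $\W_e$ is the envelope $[\ell,u]$.
\end{enumerate}
If (c) fails, there are $g>0$ and strictly positive tables $p^*$ such that all tables near $p^*$ with the prescribed propensities are compatible and have $G\ge g$. This holds in the given design and in every sufficiently close design. Moreover, (a) implies (c) for every compact outcome set.
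\end{theorem}

The implication (c)$\Rightarrow$(b) is due to Qi and Xiong \cite{qx} for interior envelopes and to Richardson and Robins \cite{rr} for $[0,1]$. Qi and Xiong also prove the converse when every model is assumed to be an interior envelope. Theorem~\ref{thm:main} removes that assumption. One environment whose model is not an envelope destroys composition, whatever nontrivial models are chosen elsewhere.

A sensitivity model for general use must be defined at every treatment rate. Its envelopes can then be aligned in only one way.

\begin{corollary}[Impossibility]\label{cor:impossible}
Fix any compact outcome set and a nontrivial selection model $\W_\pi$ for each $\pi\in(0,1)$. If $(\W_\pi,\W_{\pi'})$ composes for all $\pi\ne\pi'$, then every $\W_\pi$ is unrestricted.
\end{corollary}

Allowing a small loss does not produce substantially different designs.

\begin{corollary}[Stability]\label{cor:stable}
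Fix $\Y=\{0,1\}$, $K\ge2$ and the propensities. For every $\varepsilon>0$ there is $g>0$ with the following property. If $G(p)<g$ for all compatible $p$, then the design is within $\varepsilon$ of an aligned envelope design or of a design containing a trivial model.
\end{corollary}

\subsection{Why composition forces two slopes}
With binary outcomes, $q$ is determined by $m$ and $c=\Pr(T=11)$. Suppose that one environment gives type $11$ the largest treated mass it can, and type $00$ the smallest. Its table then bounds $c$ from below. Suppose that a second environment does the same with types $10$ and $01$. Its table bounds $c$ from above. Eliminating $c$ leaves a linear constraint on $m$. The coefficients depend on the slopes of the two upper curves, each taken at two points. Unless these slopes match, the constraint can be made oblique, and it cuts off a corner.

The four type masses are subject to one condition, that they sum to one. We can therefore slide the two points along the first curve, keeping their distance fixed, while nothing changes on the second. Composition requires the two slopes to stay constant as they slide. A concave curve with this property has only two linear pieces, which makes it the curve of an envelope.

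For this argument one confounder must be extreme at two points at once. Appendix~\ref{app:tight} shows that composition forces this, even for nonconvex models. Appendix~\ref{app:windows} proves that the slopes match, and Appendix~\ref{app:finish} completes the proof.

\subsection{One environment permits many more models}
\begin{theorem}[One environment]\label{thm:one}
Let $K=1$ and $M\ge2$. A selection model composes for every outcome set with at most $M$ points if and only if it is $(2M-2)$-tight. It composes for $\Y=[0,1]$ if and only if it has a greatest element. In that case it composes for every compact outcome set.
\end{theorem}

Every curve thus defines a model that composes in one environment. Apart from the trivial model, only the curves with two pieces can survive a second. Table~\ref{tab:models} applies both theorems to models in use. Appendix~\ref{app:one} proves Theorem~\ref{thm:one} and verifies the table.

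\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
Selection model & One environment & Several environments\\
\midrule
Unrestricted \cite{bp,rr} & Yes & If all are unrestricted\\
Tan's model, joint $c$-dependence \cite{tan,mpr} & Yes & If all envelopes are equal\\
Total variation, $\E|h(T)-\pi|\le\rho$ & Yes & Never\\
Rosenbaum's model \cite{rosenbaum,yadlowsky} & No & Never\\
Strictly convex divergence or variance \cite{jrz,zz} & No & Never\\
\bottomrule
\end{tabular}
\caption{\textbf{Is subtraction sharp for every compatible binary table?} The first two rows were known. In the last three, the parameter is such that the model is neither trivial nor unrestricted. ``Never'' means that no design of nontrivial models containing this one composes.}
\label{tab:models}
\end{table}

\subsection{Two ways to restore composition}
Theorem~\ref{thm:main} concerns restrictions that condition on both potential outcomes and are stated separately for each environment. Dropping either feature allows composition.

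\begin{proposition}\label{prop:escape}
The set $P(p)$ is a Cartesian product in each of the following cases.
\begin{enumerate}
\item[(i)] The outcome is binary, and $\W_e$ restricts only the law of $\Pr_e(A=1\mid Y(i))$, for $i=0,1$ separately.
\item[(ii)] The only restriction is that the law of $(h_e(T))_e$ lies below a fixed law $w$ on $[0,1]^K$ in convex order.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows the argument of \cite{qx}. The law of $\Pr_e(A=1\mid Y(i))$ is determined by $p_e$ and $m_i$. Thus $P(p)$ is the unrestricted rectangle intersected with conditions on one mean at a time.

For (ii), take two feasible models. By Strassen's theorem, each extends to include a vector $H\sim w$ with $\E[H\mid T]=(h_e(T))_e$. Draw $H\sim w$. Given $H$, draw $Y(0)$ as in the first model and, independently, $Y(1)$ as in the second. The new scores $\E[H\mid T]$ obey the restriction and reproduce $p$. The new model has the first control mean and the second treatment mean.
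\end{proof}

\section{Sign loss under identical models}\label{sec:sign}
Equal propensities and equal sensitivity parameters guarantee composition for Tan's model with a binary outcome. For other models they do not even protect the sign of the effect.

\begin{proposition}\label{prop:sign}
Let two environments have propensity $1/2$ and the same model $\E|h_e(T)-1/2|\le1/4$. Let their tables, with rows $A=0,1$ and columns $Y=0,1$, be
\[
 p_0=\frac1{20}\begin{pmatrix}9&1\\9&1\end{pmatrix},\qquad
 p_1=\frac1{20}\begin{pmatrix}9&1\\5&5\end{pmatrix}.
\]
The sharp lower bound on the ATE is $1/20$, whereas $L_1-U_0\le-1/20$.
\end{proposition}

\begin{proof}
Write $z_e(E)=\Pr_e(A=1,T\in E)$ and $E_i=\{Y(i)=1\}$. The model says that $z_e(E)\le q(E)/2+1/8$ for every $E$. Environment $0$ gives $c\le\Pr_0(Y=1)=1/10$. Environment $1$ gives
\[
 m_0+\tfrac15=z_1(E_0)+z_1(E_1)=z_1(E_0\cap E_1)+z_1(E_0\cup E_1)
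 \le c+\tfrac12(m_0+m_1-c)+\tfrac18 .
\]
Hence $m_1-m_0\ge3/20-c\ge1/20$. The following masses, in twentieths and in type order $00,01,10,11$, reproduce both tables and obey both models:
\[
\begin{array}{cccc}
 q&z_0&z_1&(m_0,m_1)\\ \hline
 (13,3,2,2)&(7,0,2,1)&(4,3,1,2)&(4,5)\\
 (9,5,4,2)&(5,0,4,1)&(2,3,3,2)&(6,7)
\end{array}
\]
Both have ATE $1/20$. The first gives $L_1\le5/20$ and the second gives $U_0\ge6/20$.
\end{proof}

\appendix
\bigskip\noindent
Appendices A--D prove Theorem~\ref{thm:main} and its corollaries. Appendix E treats one environment, and Appendix F discusses earlier work and scope.

\section{Strict witnesses make a missing corner persistent}\label{app:strict}
In Appendices A--C the outcome is binary, $K\ge2$, and all models are nontrivial. Types are ordered $00,01,10,11$, with $Y(0)$ first. Put $a_e=p_e(0,1)$ and $b_e=p_e(1,1)$, and define $z_e$ and $E_i$ as in Section~\ref{sec:sign}. The masses reproduce $p$ exactly when each $z_e$ has total $\pi_e$ and
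\begin{equation}\label{eq:obs}
 z_e(E_0)=m_0-a_e,\qquad z_e(E_1)=b_e .
\end{equation}
They obey the design exactly when, for each $e$, some $w_e\in\W_e$ satisfies
\begin{equation}\label{eq:adm}
 z_e(E)\le\Lambda_{w_e}(q(E))\quad\text{for every set of types }E.
\end{equation}
Necessity is \eqref{eq:np}. For sufficiency, the curve of the score law is the polygon through the points $(q(E),z_e(E))$ of its upper level sets. By concavity it lies below $\Lambda_{w_e}$. Concavity also shows that every $w\ne\delta_\pi$ satisfies
\begin{equation}\label{eq:tent}
 \Lambda_w(r)\ge\pi r+\kappa_w\min(r,1-r),\qquad \kappa_w=2\Lambda_w(1/2)-\pi>0 .
\end{equation}

A \emph{strict witness} for $m$ at $p$ is a solution of \eqref{eq:obs} with means $m$ and $q>0$, for which \eqref{eq:adm} is strict at every nonempty proper $E$. Taking $E$ to be a single type or its complement gives $0<z_e<q$, so $p$ is strictly positive. At fixed propensities, the affine map $(q,z)\mapsto(m,(a_e,b_e)_e)$ is onto and hence open. Therefore having a strict witness is an open condition on $m$, $p$ and the design jointly.

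An \emph{obstruction} consists of tables $p$ and two pairs $m',m''$ with strict witnesses at $p$, such that $P(p)$ misses the quadrant
\[
 \{m:\ m_0\ge m_0',\ m_1\ge m_1''\},
\]
or the quadrant obtained by reversing one or both of these inequalities.

\begin{lemma}\label{lem:persist}
If a design has an obstruction, it has the persistent gap stated in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Exchanging the two values of one potential outcome preserves the design, permutes a row of each table, and reflects $P(p)$. We may therefore assume that the missed quadrant is $\{m_0\le m_0',\ m_1\ge m_1''\}$. Conditions \eqref{eq:obs} and \eqref{eq:adm} pass to limits of masses, tables and designs, and the masses lie in a compact set. Hence there is $g>0$ such that every feasible $m$, for all nearby tables and designs, has
\[
 \max\{m_0-m_0',\ m_1''-m_1\}\ge g .
\]
Both $m'$ and $m''$ remain feasible nearby, so $L_0\le m_0'$ and $U_1\ge m_1''$. The terms $m_0-L_0$ and $U_1-m_1$ are nonnegative, and one of them is at least $g$. Thus $G\ge g$.
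\end{proof}

\section{Every model must be 2-tight}\label{app:tight}
A missing corner in one environment might be hidden by the others, whose mean regions can be much smaller. We therefore place the failure in an arbitrarily small neighborhood of a single point.

\begin{lemma}\label{lem:tight}
If some $\W_e$ is not $2$-tight, the design has an obstruction.
\end{lemma}

\begin{proof}
Write $\W=\W_e$ and $\pi=\pi_e$. The pairs $(s,t)$ for which no member touches at both points form a nonempty open subset of $(0,1)^2$ that avoids the diagonal. Choose such a pair with $s+t\ne1$, and put $x=(s,1-t)$. Then $x_0\ne x_1$ and $x_0+x_1\ne1$.

\emph{The other environments have slack near $x$.}
For $f\ne e$, take $a_f=(1-\pi_f)x_0$ and $b_f=\pi_fx_1$. Let $\Sigma_q$ be the covariance matrix of $T$. It is invertible for every $q$ with means $x$, since singularity would require $Y(1)=Y(0)$ or $Y(1)=1-Y(0)$ almost surely. By compactness, $\Sigma_q^{-1}$ is bounded over all $q$ with means $m$ near $x$. The score
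\[
 h_f(T)=\pi_f+\nu^\top\Sigma_q^{-1}(T-m),\qquad
 \nu=\bigl((1-\pi_f)(m_0-x_0),\ \pi_f(x_1-m_1)\bigr),
\]
has mean $\pi_f$ and covariance $\nu$ with $T$, so it satisfies \eqref{eq:obs}. It tends uniformly to $\pi_f$ as $m\to x$. By \eqref{eq:tent}, there is $\eta_0\in(0,1)$ such that \eqref{eq:adm} is strict in every $f\ne e$, for every $q>0$ with $\|m-x\|_\infty\le\eta_0$.

\emph{Choice of the table in environment $e$.}
Put $\varphi_w(r)=r-\Lambda_w(r)$ and $\psi_w(r)=\pi-\Lambda_w(1-r)$. These are the least control mass and least treated mass of an event of probability $r$. Both are convex, nondecreasing and zero at zero. No member minimizes both $\varphi_w(x_0)$ and $\psi_w(x_1)$. Let $a_-$ and $b_-$ be the two minima, and define
\[
 \beta(a)=\min\{\psi_w(x_1):w\in\W,\ \varphi_w(x_0)\le a\},\qquad a\ge a_- .
\]
This function is nonincreasing, and $\beta(a_-)>b_-$. By compactness there is a least $a^\circ$ with $\beta(a^\circ)=b_-$, and $a^\circ>a_-$. Since $\W$ is nontrivial, $\delta_\pi$ attains neither minimum. Thus \eqref{eq:tent} gives $a^\circ<(1-\pi)x_0$ and $\beta(a_-)<\pi x_1$. Choose $\eta\in(0,\eta_0)$ with
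\[
 a^\circ<(1-\eta)(1-\pi)x_0,\qquad \beta(a_-)<(1-\eta)\pi x_1 .
\]
Next choose a continuity point $a$ of $\beta$, and then $b$, with
\[
 \max\{a_-,(1-\eta)a^\circ\}<a<a^\circ,\qquad
 \max\{b_-,(1-\eta)\beta(a)\}<b<\beta(a).
\]
Set $(a_e,b_e)=(a,b)$. No feasible $m$ has $m_0\ge x_0$ and $m_1\ge x_1$. Otherwise its score law would satisfy $\varphi_w(x_0)\le a$ and $\psi_w(x_1)\le b<\beta(a)$.

\emph{Two strict witnesses.}
Let $m'=(x_0,(1-\eta)x_1)$ and $m''=((1-\eta)x_0,x_1)$. By continuity of $\beta$ at $a$, some member $w'$ has $\varphi_{w'}(x_0)<a$ and $(1-\eta)\psi_{w'}(x_1)<b$. A member $w''$ attaining $\beta(a^\circ)$ has $(1-\eta)\varphi_{w''}(x_0)<a$ and $\psi_{w''}(x_1)<b$. By convexity of $\varphi_w$ and $\psi_w$, both $(m,w)=(m',w')$ and $(m,w)=(m'',w'')$ satisfy
\[
 \varphi_w(m_0)<a<(1-\pi)m_0,\qquad \psi_w(m_1)<b<\pi m_1 .
\]
In particular $w\ne\delta_\pi$. Let $H\sim w$. Mixing an extremal function in \eqref{eq:np} with the constant $m_i$ gives functions $\xi_i(H)\in(0,1)$ with
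\[
 \E\xi_i=m_i,\qquad \E[H\xi_0]=m_0-a,\qquad \E[H\xi_1]=b .
\]
Given $H$, draw the $Y(i)$ independently with success probabilities $\xi_i(H)$, and put $z_e(E)=\E[H;T\in E]$. Every nonempty proper $E$ has $0<\Pr(T\in E\mid H)<1$. As $H$ is not constant, the equality case of \eqref{eq:np} shows that \eqref{eq:adm} is strict. The first step supplies the other environments. Thus $m'$ and $m''$ have strict witnesses, and the quadrant at $(m_0',m_1'')=x$ is missed.
\end{proof}

\section{Complementary windows have equal slopes}\label{app:windows}
Assume now that every model is $2$-tight, and write $\bL_e$ for its upper curve. For $0<s<t<1$, the polygon interpolating $\bL_e$ at $0,s,t,1$ is inscribed in the curve of a member. It is therefore itself the curve of a member, and we denote it by $\Pi_e^{s,t}$. In particular $\bL_e$ lies above its chords, so it is concave.

A \emph{window} of $e$ is a pair $0<s<t<1$ of differentiability points with $\bL_e'(s)>\bL_e'(t)$. Its \emph{width} is $t-s$ and its \emph{slopes} are $(\ell,u)=(\bL_e'(t),\bL_e'(s))$.

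\begin{lemma}\label{lem:windows}
Let $(s,t)$ and $(s',t')$ be windows of distinct environments $e$ and $f$ whose widths sum to one. If their slopes $(\ell,u)$ and $(\ell',u')$ differ, the design has an obstruction.
\end{lemma}

\begin{proof}
\emph{Reduction to one ratio.}
Put $D=u-\ell$ and $D'=u'-\ell'$. The ratios $\ell/D$ and $(1-u)/D$ sum to $1/D-1$, so they determine $(\ell,u)$. At least one of them therefore differs between the windows. Exchanging treatment and control replaces each curve by $r\mapsto r-\pi+\Lambda(1-r)$. It sends a window $(s,t)$ to the window $(1-t,1-s)$, with the same width and slopes $(1-u,1-\ell)$. It also preserves strict witnesses and obstructions. We may thus assume $\ell/D\ne\ell'/D'$.

\emph{The tables.}
Because the widths sum to one,
\[
 q^*=(1-t,\ 1-t',\ s',\ s)
\]
is a positive probability vector. Let $x$ be its mean pair. The three slopes $\theta_1,\theta_2,\theta_3$ of $\Pi_e^{s,t}$ satisfy
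\[
 1\ge\theta_1\ge u>\theta_2>\ell\ge\theta_3\ge0 .
\]
The middle inequalities are strict because $\bL_e$ is not affine on $[s,t]$. In environment $e$, give score $\theta_1$ to type $11$, score $\theta_2$ to types $01$ and $10$, and score $\theta_3$ to type $00$. The score law has curve $\Pi_e^{s,t}$. In environment $f$, use the slopes of $\Pi_f^{s',t'}$ in the same way, with type $10$ highest and type $01$ lowest. Give every other environment its constant score. Let $z^*$ be these treated masses and $p$ the resulting tables.

\emph{An oblique inequality.}
Consider any feasible model for $p$. Write $\Delta_i=m_i-x_i$ and $\Delta_c=c-s$, where $c=q_{11}$. Applying \eqref{eq:adm} to $E_0\cap E_1$ and $E_0\cup E_1$ gives
\[
 m_0-a_e+b_e\le\bL_e(c)+\bL_e(m_0+m_1-c).
\]
Applying it in environment $f$ to $E_0\cap E_1^c$ and $E_0\cup E_1^c$ gives
\[
 m_0-a_f+\pi_f-b_f\le\bL_f(m_0-c)+\bL_f(1-m_1+c).
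\]
Both are equalities at $q^*$, where the arguments are $s,t$ and $s',t'$. Bounding the concave curves by their tangents there yields
\[
 D\Delta_c\ge(1-\ell)\Delta_0-\ell\Delta_1,\qquad
 D'\Delta_c\le-(1-u')\Delta_0-\ell'\Delta_1 .
\]
Hence all of $P(p)$ satisfies
\begin{equation}\label{eq:oblique}
 n_0\Delta_0+n_1\Delta_1\le0,\qquad
 n_0=\frac{1-\ell}{D}+\frac{1-u'}{D'}>0,\qquad
 n_1=\frac{\ell'}{D'}-\frac{\ell}{D}\ne0 .
\end{equation}

\emph{Strict witnesses approach $x$.}
We claim that $(x_0-2\varepsilon,x_1)$ has a strict witness at $p$ for every small $\varepsilon>0$. Put $d=(1,1,-1,-1)$ and $\chi=(1,-1,-1,1)$, and take
\[
 q=q^*+\varepsilon d,\qquad z_j=z_j^*+\varepsilon(d+\lambda_j\chi)\quad\text{in each environment }j.
\]
These masses have the stated means and satisfy \eqref{eq:obs} for any numbers $\lambda_j$. For $j\notin\{e,f\}$, take $\lambda_j=0$. There \eqref{eq:adm} is strict at $\varepsilon=0$ by \eqref{eq:tent}, and it stays strict for small $\varepsilon$.

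In environment $e$, take $\lambda_e=-(1-\theta_2)/2$ and consider the slack $\Pi_e^{s,t}(q(E))-z_e(E)$. At $\varepsilon=0$, the equality case of \eqref{eq:np} shows that it vanishes at exactly four nonempty proper sets. For small $\varepsilon$ their slacks are
\[
\begin{array}{c|cccc}
 E&E_0\cap E_1&E_0\cup E_1&E_0&E_1\\ \hline
 \text{slack}/\varepsilon&1-\theta_1-\lambda_e&1-\theta_2+\lambda_e&2(1-\theta_2)&0
\end{array}
\]
The first three entries are positive, so only $E_1$ remains tight. Its mass $x_1$ lies strictly between $s$ and $t$. With $\varepsilon$ fixed, replace $\Pi_e^{s,t}$ by $\Pi_e^{s+\delta,t}$. For small $\delta>0$, every positive slack stays positive. The new polygon is strictly higher at $x_1$, because $\bL_e(s+\delta)$ lies strictly above the chord over $[s,t]$. Thus \eqref{eq:adm} is strict in environment $e$. Exchanging the values of $Y(1)$ fixes $d$, negates $\chi$, and gives environment $f$ the score pattern of $e$. The same argument therefore applies to $f$, which proves the claim.

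\emph{The obstruction.}
Fix one small $\varepsilon$. By openness, $m''=(x_0-2\varepsilon,x_1+\zeta)$ has a strict witness for some $\zeta$ with $n_1\zeta>0$. Take $m'=(x_0-2\varepsilon',x_1)$ with $\varepsilon'>0$ small and $2n_0\varepsilon'<n_1\zeta$. Every $m$ with $m_0\ge m_0'$ and $n_1(m_1-m_1'')\ge0$ violates \eqref{eq:oblique}. So $P(p)$ misses this quadrant.
\end{proof}

\section{Equal slopes force a common envelope}\label{app:finish}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.}
By Lemma~\ref{lem:persist}, it suffices to show that a design without an obstruction satisfies (c). Every model in such a design is $2$-tight by Lemma~\ref{lem:tight}, so Lemma~\ref{lem:windows} applies.

Fix $e$, and let $r$ be the least maximizer of $\bL_e(t)-\pi_et$. Nontriviality gives $0<r<1$. Any differentiability points $s<r<t$ in $(0,1)$ have $\bL_e'(s)>\pi_e\ge\bL_e'(t)$, so they form a window. A concave function is differentiable off a countable set. Hence every environment has windows of every width $\omega\in(0,1)$. Comparing with one window of width $1-\omega$ in another environment shows that \emph{all windows of $e$ with width $\omega$ have the same slopes}.

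Take differentiability points $0<s_1<s_2<r$ with $s_2-s_1<1-r$. Choose $\omega\in(r-s_1,1-s_2)$ so that $s_1+\omega$ and $s_2+\omega$ are differentiability points. The windows $(s_1,s_1+\omega)$ and $(s_2,s_2+\omega)$ then give $\bL_e'(s_1)=\bL_e'(s_2)$. Chaining such pairs shows that $\bL_e$ is affine on $[0,r]$. For differentiability points $r<t_1<t_2<1$ with $t_2-t_1<r$, use the windows $(t_i-\omega,t_i)$ with a suitable $\omega\in(t_2-r,t_1)$. They show that $\bL_e$ is affine on $[r,1]$.

Thus $\bL_e$ is the curve of a law on two points $\ell_e<u_e$. Some member touches at $r$, and by concavity its curve equals $\bL_e$. So $\W_e$ consists of all laws below this two-point law, which is the envelope $[\ell_e,u_e]$. Every window of $e$ has slopes $(\ell_e,u_e)$. By Lemma~\ref{lem:windows}, these do not depend on $e$.

\emph{Sufficiency.}
Clearly (b) implies (a). For (c)$\Rightarrow$(b) we recall the argument of \cite{qx}, which also covers $\ell=0$ and $u=1$. The envelope holds exactly when $q$ splits into two nonnegative measures, a low group with score $\ell$ and a high group with score $u$. With $D=u-\ell$, equation \eqref{eq:obs} determines each group's total mass $N$, its mass $X$ on $E_0$, and its mass $Z$ on $E_1$:
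\[
\begin{array}{c|ccc}
 &DN_e&DX_e&DZ_e\\ \hline
 \text{low}&u-\pi_e&a_e-(1-u)m_0&um_1-b_e\\
 \text{high}&\pi_e-\ell&(1-\ell)m_0-a_e&b_e-\ell m_1
\end{array}
\]
The conditions $0\le X,Z\le N$ each involve one mean. Given them, a group's mass on type $11$ can be any number in $[\max(0,X+Z-N),\min(X,Z)]$. Adding the two groups, environment $e$ permits exactly the nonempty interval of values $c$ with
\[
 \max\bigl\{0,\ m_0+m_1-1,\ \max_j(X_e^j+Z_e^j-N_e^j)\bigr\}\le c\le
 \min\bigl\{m_0,\ m_1,\ \min_{k\ne k'}(X_e^k+Z_e^{k'})\bigr\},
\]
where $j,k,k'$ range over the groups. These intervals share a point exactly when
$X_e^j+Z_e^j-N_e^j\le X_f^k+Z_f^{k'}$ for all $e,f,j$ and $k\ne k'$. Either $j=k$, and $m_0$ cancels, or $j=k'$, and $m_1$ cancels. Each constraint is thus affine in a single mean, so $P(p)$ is a rectangle.

\emph{Other outcome sets.}
Rescale so that $\min\Y=0$ and $\max\Y=1$, and take observed laws supported on $\{0,1\}$. In any feasible model, replace each $Y(i)$ by a Bernoulli variable with conditional mean $Y(i)$, using independent randomization. The means and observed laws are unchanged. The new scores are conditional expectations of the old ones, so they obey the design. Hence $P(p)$ is the same as for a binary outcome, and every binary failure carries over.
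\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:impossible} and \ref{cor:stable}]
In Corollary~\ref{cor:impossible}, Theorem~\ref{thm:main} gives one envelope for all $\pi$. It contains every $\pi\in(0,1)$, so it is $[0,1]$.

For Corollary~\ref{cor:stable}, the curves at a fixed propensity form a compact metric space. Its nonempty closed subsets are compact under Hausdorff distance. Downward closure passes to limits, since the minimum of two curves is a curve. Hence the designs at distance at least $\varepsilon$ from all those listed form a compact set. By Theorem~\ref{thm:main}, each has a neighborhood in which some table has a gap bounded below. A finite subcover gives $g$.
\end{proof}

\section{Composition in one environment}\label{app:one}
\subsection{Proof of Theorem~\ref{thm:one}}
Rescale so that $\min\Y=0$ and $\max\Y=1$, and put $F_i(y)=p(i,[0,y])$. Define
\[
 \sigma_w(v)=\min\{t:\Lambda_w(t)\ge v\},\qquad
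 \tau_w(v)=\max\{t:t-\Lambda_w(t)\le v\},
\]
on $[0,\pi]$ and $[0,1-\pi]$, respectively. Both are continuous and increasing in $v$. By \eqref{eq:np}, a model with score law $w$ satisfies
\[
 \Pr(Y(1)\le y)\ge\sigma_w(F_1(y)),\qquad
 \Pr(Y(0)\le y)\le\tau_w(F_0(y)),\qquad 0\le y<1 .
\]
One model attains all these bounds. Take $V$ uniform on $[0,1]$ and treat with probability $\Lambda_w'(V)$. For $0\le y<1$, set
\[
 \{Y(1)\le y\}=\{V\le\sigma_w(F_1(y))\},\qquad
 \{Y(0)\le y\}=\{V\le\tau_w(F_0(y))\},
\]
and put the remaining mass at $1$. These outcomes lie in $\Y$ almost surely and reproduce $p$, and the score law is below $w$. Since $\sigma_w(v)$ is lower and $\tau_w(v)$ is upper semicontinuous in $w$, all extrema over $\W$ are attained. Thus $G(p)=0$ exactly when one member solves both problems
\begin{equation}\label{eq:two}
 \min_{w\in\W}\int_0^1\sigma_w(F_1(y))\,dy,\qquad
 \max_{w\in\W}\int_0^1\tau_w(F_0(y))\,dy .
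\end{equation}
Negating the outcome converts the lower ATE bound into an upper one, so it suffices to study \eqref{eq:two}.

\emph{Sufficiency.}
A member touching at the point $\min_w\sigma_w(v)$ minimizes $\sigma_w(v)$. One touching at $\max_w\tau_w(v)$ maximizes $\tau_w(v)$. With at most $M$ outcomes, each $F_i$ takes at most $n=M-1$ values on $[0,1)$, so $2n$-tightness suffices. A greatest element solves both problems for any $\Y$.

\emph{Necessity.}
Every minimizer of $\sigma_w(\bL(s))$ touches at $s$, and every maximizer of $\tau_w(t-\bL(t))$ touches at $t$. We first prove $n$-tightness. Fix $s_1\le\dots\le s_n$ and put $v_j=\bL(s_j)$. A linear function has a unique minimizer on a compact subset of $\mathbb R^n$ for almost every direction. We can therefore choose positive weights $d_j$, summing to one, such that all minimizers of $\sum_jd_j\sigma_w(v_j)$ have the same vector $(\sigma_w(v_j))_j$. Let $\Y$ have consecutive gaps $d_j$, with $F_1=v_j$ on gap $j$.

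For a given $j$, take $F_0=s_j-\bL(s_j)$ throughout $[0,1)$. A common solution of \eqref{eq:two} then touches at $s_j$, which means $\sigma_w(v_j)\le s_j$. By uniqueness of the vector, every solution of the first problem has this property for every $j$. So the model is $n$-tight.

It follows that each problem in \eqref{eq:two}, for data with $n$ steps, has a solution optimizing every step. All its solutions then do so. Given also $t_1\le\dots\le t_n$, take $F_1=\bL(s_j)$ and $F_0=t_j-\bL(t_j)$ on gap $j$. A common solution touches at all $2n$ points. These data are also data on $[0,1]$, with the same problems \eqref{eq:two}. Composition on $[0,1]$ therefore gives tightness of every order, and hence a greatest element. \qed

\subsection{The models in Table~\ref{tab:models}}
The total variation model with $0<\rho<2\pi(1-\pi)$ has a greatest element, with curve $\min\{t,\pi t+\rho/2,\pi\}$. This curve has three pieces, so the model is not an envelope.

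For the last two rows, let $v_t$ be the two-point law whose curve interpolates $\bL$ at $0,t,1$. It lies below every member touching at $t$. We show that, for all $t$ in some interval, it is the only such member. Since the $v_t$ are distinct, the model is then not $2$-tight, and in particular it is not an envelope.

Rosenbaum's model requires the odds of any two support points to have ratio at most $\Gamma\in(1,\infty)$. By maximality, the atoms of $v_t$ have ratio exactly $\Gamma$. A law above $v_t$ has support reaching both atoms. If it is a member, it is therefore supported between them, and so equals $v_t$.

The divergence and variance models have the form $\int\Phi_j\,dw\le\rho_j$ for finitely many lower semicontinuous convex $\Phi_j$, each finite and strictly convex on $(0,1)$. If the model is not unrestricted, then $\bL(\pi)<\pi$. For $t$ near $\pi$ we thus have $\bL(t)<\min(t,\pi)$, so both atoms of $v_t$ lie in $(0,1)$. By maximality, some constraint is an equality at $v_t$. Strict Jensen's inequality excludes every law strictly above $v_t$.

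\section{Earlier work and scope}
\subsection{Relation to earlier work}
The closest work is that of Qi and Xiong \cite{qx}. The composition question across environments, the sufficiency of alignment, and the idea of eliminating $c$ to expose an oblique constraint are theirs. So is the use of strictly feasible witnesses to prove persistence. Their proofs use the explicit linear description of an envelope. The new steps here are the localization in Lemma~\ref{lem:tight}, the tangent construction for arbitrary curves in Lemma~\ref{lem:windows}, and the sliding argument that derives the envelope form.

For one environment, simultaneous attainment under envelopes is proved in \cite{dg,mpr}. Our attaining model extends their threshold constructions. Yadlowsky and coauthors obtain sharp ATE bounds in Rosenbaum's model under a symmetry condition \cite{yadlowsky}, and Dorn and Guo anticipated that simultaneous attainment fails there in general. Jin, Ren and Zhou \cite{jrz} and Zhang and Zhao \cite{zz} raise the issue for divergence and average-case models. Models with a greatest element are lower sets of one experiment in Blackwell's order \cite{blackwell}. The same classes underlie $f$-differential privacy \cite{drs}. Theorem~\ref{thm:one} is analogous to Kusuoka's characterization of comonotone additive risk measures \cite{kusuoka}.

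Olivas-Martinez and Tchetgen Tchetgen \cite{omt} combine an instrument with Tan's model and obtain sharp ATE bounds by subtraction. Their assumptions involve one potential outcome at a time, so their result is consistent with Theorem~\ref{thm:main}. Song and coauthors \cite{song} characterize the unrestricted categorical IV model.

\subsection{Scope}
Treatment is binary throughout. For several environments and more than two outcome values, we prove that aligned envelopes are necessary and make no claim of sufficiency. Assumptions that also limit the association between confounder and outcome are not selection models in our sense. The constant in Corollary~\ref{cor:stable} comes from compactness and is not explicit. Finally, composition is a guarantee over all data, and a design that lacks it can still give sharp subtraction at particular tables.

\end{document}
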